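# Optimal Stability Guarantees for All Feature Attributions under Independent Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft stability measures how often an explanation keeps its prediction when random features are added to it. Existing certificates assess one explanation at a time. We determine how much stability can be guaranteed in advance when masked features are resampled from a product distribution and the input is drawn from that same distribution. For any classifier on $n$ features, with probability at least $1-e^{-k}$ over the input, every explanation with at most $k\le n/4$ features and confidence at least $3/4$ is soft-stable up to a radius of order $n\log k/k$. We construct a classifier showing that this order is optimal, even for explanations that recover the original prediction. The bounds extend to higher confidence and, at a cost measured by KL divergence, to other input distributions. We also find a sharp threshold for independent features. For large $k$, confidence $1-e^{-(1+\varepsilon)k}$ forces all $k$-feature explanations of a typical input to recover the original prediction, whereas confidence $1-e^{-(1-\varepsilon)k}$ does not.

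## 1. Introduction

A feature attribution explains a model's prediction by selecting a small part of the input. The selection is hard to trust if the prediction it induces disappears once a little more of the input is shown. Xue et al. (2023) formalized this concern and certified smoothed classifiers against all small additions of features. With smoothing parameter $\lambda$, their radii are at most $1/(2\lambda)$. Jin et al. (2025) introduced *soft stability*, which considers random additions. They estimate it by sampling and bound the effect of smoothing in terms of the classifier's monotone coefficients.

These results leave open how large a radius can be promised before the classifier and the attribution method are known. Under mild smoothing, no positive radius can be promised (Example 3.1). We show that the answer changes under another standard way of masking, in which hidden features are resampled independently (Datta et al., 2016; Covert et al., 2021). Resampling leaves the prediction on the full input unchanged.

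The difficulty is that an attribution method sees the input before choosing its features. A guarantee for every method must therefore hold for all small explanations simultaneously. Our contributions are as follows. Unless stated otherwise, the input is drawn from the product distribution used for resampling.

**All Confident Explanations Are Soft-Stable** On most inputs, every explanation with at most $k\le n/4$ features and confidence $1-\delta\ge 3/4$ has instability $O\big(\frac rn\cdot\frac{k}{\log(k/\delta)}\big)$ at a given radius $r\le n/2$. The constant does not depend on the classifier, the number of classes, or the feature distributions. We state this in Section 3.

**The Guarantee Cannot Be Improved** In Section 4, we construct a classifier that attains this bound up to a constant factor, for large $k$ and $\delta\ge e^{-k/1000}$. Its unstable explanation encodes the values of features that it leaves out.

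**High Confidence Certifies More** In Section 5, we show that $\delta=e^{-(1+o(1))k}$ is the worst-case threshold for all confident explanations to agree with the full input. The stronger condition $\delta\le e^{-(4k+r)}$ also gives hard stability at radius $r$, with probability at least $1-2^{4-k}$. Neither condition involves $n$.

## 2. Background and Overview

We first define resampling and stability, and then summarize the results. All logarithms are natural.

### 2.1. Feature Attributions and Resampling

A classifier $f:\mathbb R^n\to\mathbb R^m$ outputs a probability vector over $m\ge2$ classes. Its prediction is the largest coordinate, with ties broken by a fixed rule. We write $p\cong q$ when two vectors give the same prediction. An explanation is a mask $\alpha\in\{0,1\}^n$, which we identify with a subset of $[n]$.

Let $\mu=\mu_1\times\cdots\times\mu_n$ be a product distribution with finite support $\Omega$. For example, $\mu_i$ may be the empirical distribution of feature $i$.

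**Definition 2.1** (Resampling). For a function $g$ on $\Omega$, define
$$E_\alpha g(x)=\mathop{\mathbb E}_{z\sim\mu}\,g\big(x\odot\alpha+z\odot(1-\alpha)\big).$$
The class probabilities induced by $\alpha$ at $x$ are $p_x(\alpha)=E_\alpha f(x)$.

Thus $p_x([n])=f(x)$, and independence gives $E_\alpha E_\beta=E_{\alpha\cap\beta}$. For a probability vector $p$, let $u(p)=1-\max_y p_y$. Its *gap* is the difference between its two largest coordinates.

**Definition 2.2** (Confidence and Faithfulness). An explanation $\alpha$ is *$\delta$-confident* at $x$ if $u(p_x(\alpha))\le\delta$. It is *faithful* if $p_x(\alpha)\cong f(x)$.

### 2.2. Hard Stability and Soft Stability

We apply the definitions of Xue et al. (2023) and Jin et al. (2025) to $p_x$.

**Definition 2.3** (Stability). Let $\Delta_r(\alpha)=\{\beta\supseteq\alpha:|\beta\setminus\alpha|\le r\}$. The *stability rate* is
$$\tau_r(x,\alpha)=\Pr_{\beta\sim\Delta_r(\alpha)}\big[p_x(\beta)\cong p_x(\alpha)\big],$$
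where $\beta$ is uniform. The explanation is *hard-stable* at radius $r$ if $\tau_r=1$.

**Definition 2.4** (Worst-Case Instability). For a size $k$ and a level $\delta$, let
$$I_r(x)=\max\{1-\tau_r(x,\alpha):\ |\alpha|\le k,\ \alpha\text{ is $\delta$-confident at }x\},$$
where an empty maximum is zero.

A bound on $I_r$ covers every attribution method, including one that searches for an unstable explanation.

### 2.3. Summary of Main Theoretical Findings

For $x\sim\mu$ and large $k\le n/4$, the results can be read as follows.

> (**Finding 1**) At confidence $3/4$, the largest radius at which all $k$-feature explanations are guaranteed a fixed stability rate, such as $0.9$, is $\Theta(n\log k/k)$.

> (**Finding 2**) Choosing features after seeing the input can create up to one nat of false confidence per feature, and asymptotically no more.

## 3. Certifying All Explanations at Once

We first describe the obstacles to a simultaneous guarantee. We then state the guarantee and the two lemmas behind it.

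### 3.1. Challenges in Simultaneous Certification

**Mild Smoothing Does Not Suffice** Multiplicative smoothing replaces $f$ by $M_\lambda f(x)=\mathbb E_{z\sim\mathrm{Bern}(\lambda)^n}f(x\odot z)$ and evaluates an explanation on $x\odot\alpha$. The classifier can then react to the mask itself.

**Example 3.1.** Let $x$ have no zero coordinates. Let $f$ output class $1$ exactly when some coordinate after the first $k$ is nonzero, and class $0$ otherwise. Under $M_\lambda f$, the explanation $[k]$ gives class $0$ with certainty. Adding any feature gives class $1$ with probability at least $\lambda$. For $\lambda>1/2$, the stability rate is therefore $1/|\Delta_r|$, the smallest possible value.

**Explanations Depend on the Input** Under resampling, the class probabilities form a martingale as features are added to a mask fixed in advance. This fails when the mask is chosen after seeing $x$. A union bound over masks repairs the argument, but it replaces $k$ by $k\log(en/k)$ in the bound below.

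### 3.2. A Guarantee for Every Attribution Method

**Theorem 3.2** (Simultaneous Soft Stability). *Let $f$ be any classifier and $\mu$ any finitely supported product distribution. Let $2\le k\le n/4$, $1\le r\le n/2$, $0<\delta\le1/4$, and $C=2^{15}$.*

*(a) With probability at least $1-e^{-k}$ over $x\sim\mu$,*
$$I_r(x)\le C\,\frac rn\cdot\frac{k}{\log(k/\delta)}.$$

*(b) With probability at least $1-e^{-k}$ over $x\sim\mu$, every $\alpha$ with $|\alpha|\le k$ for which $p_x(\alpha)$ has gap $\gamma>0$ satisfies*
$$1-\tau_r(x,\alpha)\le\frac{C}{\gamma^2}\cdot\frac rn\cdot\frac{k}{\log k}.$$

*(c) If $P$ is any distribution on $\Omega$ with $\mathrm{KL}(P\|\mu)\le D$, then*
$$\mathop{\mathbb E}_{x\sim P}I_r(x)\le C\,\frac rn\cdot\frac{k+D}{\log((k+D)/\delta)}.$$

The first ingredient comes from the monotone basis used by Jin et al. (2025). Under resampling, the monotone coefficients of $\alpha\mapsto E_\alpha g(x)$ are the Hoeffding–Efron–Stein components of $g$. Their orthogonality has the following elementary consequence.

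**Lemma 3.3** (Cost of Selection). *For every $g:\Omega\to\mathbb R$ and $k\ge 0$,*
$$\mathbb E_\mu\max_{|\alpha|\le k}(E_\alpha g)^2\le2^k\,\mathbb E_\mu g^2.$$

The second ingredient says that few disjoint blocks of features can change a prediction. We measure change by
$$\rho(p,q)=\Big(\tfrac1{\sqrt2}\|q-p\|_2-\kappa\,u(p)\Big)_+^2,$$
where $\kappa\ge0$ discounts uncertain starting points. Since $u$ is concave, $\rho$ is jointly convex. It takes values in $[0,1]$. Put $v=4\min\{1,1/\kappa\}$, with $v=4$ when $\kappa=0$.

**Lemma 3.4** (Few Blocks Matter). *Fix disjoint ordered blocks $R_1,\dots,R_N$ of $r$ features each, and let $R_{j,i}$ be the first $i$ features of $R_j$. For a fixed set $B$ disjoint from all the blocks, define*
$$W_B(x)=\sum_{j=1}^N\max_{i\le r}\rho\big(p_x(B),p_x(B\cup R_{j,i})\big).$$
*Then $\mathbb E_\mu e^{\theta W_B}\le\exp\big(v(e^\theta-1)\big)$ for all $\theta\ge0$.*

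To combine the lemmas, we hold out random blocks covering at most half of the features and let $B$ be the rest. By convexity, the single function $W_B$ controls every explanation contained in $B$. A given explanation lies in $B$ with probability at least $3^{-k}$, so the total cost of selection is $6^k$. Appendix A gives the proofs.

## 4. The Guarantee Is Optimal

An explanation communicates through its choice of features as well as through their values. The following classifier lets that choice spell out about $k/\log(k/\delta)$ hidden values. Revealing any one of them then changes the prediction.

**Definition 4.1** (Voting Classifier). Let
$$\ell=k-1,\qquad Q=\lceil k/\delta\rceil,\qquad d=\Big\lfloor\frac{\ell}{400\log Q}\Big\rfloor.$$
The input consists of a fair *sign bit* $b$, of $\ell$ fair bits called *voters*, and of $d$ *targets* $w=(w_1,\dots,w_d)$ uniform on $[Q]$. These are independent, and all other features are ignored.

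Fix a code $\sigma:[Q]^d\to\{0,1\}^\ell$. Voter $i$ *supports* a word $w'$ if its value is $\sigma(w')_i$. A word is *elected* if it has at least $0.55\ell$ supporters. An *alarm* occurs if some elected word agrees with the targets in at least one position. The classifier outputs class $1-b$ if there is an alarm, and class $b$ otherwise.

The explanation $\alpha(x)$ consists of the sign bit and the voters that support the true word $w$. It has at most $k$ features.

A typical input elects no word. Under $\alpha(x)$, the opponents of $w$ are resampled and $w$ is usually elected. This rarely causes an alarm, because the targets are resampled too. Once a true target is added, an alarm becomes almost certain.

**Theorem 4.2** (Matching Construction). *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k_0\le k\le n/4$ and $e^{-k/1000}\le\delta\le1/4$. For a suitable code $\sigma$, with probability at least $1-e^{-ck}$ over $x\sim\mu$, the explanation $\alpha(x)$ is faithful and $\delta$-confident, and for every $1\le r\le n/2$,*
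$$1-\tau_r(x,\alpha(x))\ge(1-e^{-ck})\left(1-\exp\Big(-\frac{c\,r\,k}{n\log(k/\delta)}\Big)\right).$$

Taking $\delta=1/4$ in Theorems 3.2 and 4.2 gives Finding 1. The dependence on the input distribution is also optimal.

**Corollary 4.3** (Worst-Case Rate). *Let $k,\delta,r$ be as in Theorem 4.2, and let $D\ge0$. Over all classifiers $f$, finitely supported product distributions $\mu$, and distributions $P$ with $\mathrm{KL}(P\|\mu)\le D$,*
$$\sup\ \mathop{\mathbb E}_{x\sim P}I_r(x)=\Theta\left(\min\left\{1,\ \frac rn\cdot\frac{k+D}{\log((k+D)/\delta)}\right\}\right),$$
*with absolute implied constants.*

Appendix B proves both statements.

## 5. High Confidence Certifies Faithfulness and Hard Stability

The construction requires $\log(1/\delta)$ to be at most a small multiple of $k$. We now show that stronger guarantees become available once it exceeds $k$.

**Theorem 5.1** (Confidence Certificate). *Let $f$ be any classifier and $x\sim\mu$, a finitely supported product distribution. Let $k\ge1$, $\delta\le1/4$, and $L=\log(1/\delta)\ge k$. Put $\eta=\delta(eL/k)^k$.*

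*(a) With probability at least $1-8\eta$, every $\delta$-confident explanation with at most $k$ features is faithful.*

*(b) For each $r\ge1$, with probability at least $1-2^{k+r+4}\eta$, every such explanation is hard-stable at radius $r$. This probability is at least $1-2^{4-k}$ if $L\ge4k+r$.*

If $L\ge(1+\varepsilon)k$, then $\eta\le e^{-(\varepsilon-\log(1+\varepsilon))k}$, which tends to zero as $k$ grows. A union bound would instead require $L$ to exceed $\log\binom nk$. The threshold in (a) has the optimal leading constant, and the condition in (b) has the optimal order.

**Proposition 5.2** (Sharpness). *For each statement below, there are binary classifiers and product distributions for which it holds with probability tending to one.*

*(a) For fixed $\varepsilon\in(0,1)$, $n=k^2$, and $k\to\infty$, some $k$-feature explanation is $e^{-(1-\varepsilon)k}$-confident and unfaithful.*

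*(b) As $k\to\infty$, some $e^{-k/1000}$-confident explanation with at most $k$ features is not hard-stable at radius $1$.*

*(c) As $r\to\infty$, the empty explanation is $e^{-r/10}$-confident and is not hard-stable at radius $r$.*

The proofs are in Appendix C.

## 6. Related Work

**Certifying Feature Attributions** The closest works are Xue et al. (2023) and Jin et al. (2025). Their certificates are Lipschitz radii, sampling estimates for a given explanation, and bounds that depend on the classifier's coefficients. They apply to every input under zero-masking. Our results use resampling and a distributional assumption. In return, they give an optimal radius for all confident explanations together. We know of no earlier guarantee of this kind.

**Probabilistic Explanations** Confident explanations are close to anchors (Ribeiro et al., 2018) and probabilistic sufficient reasons (Wäldchen et al., 2021; Blanc et al., 2021; Wang et al., 2021). That literature mainly studies how to find them. Jethani et al. (2021) showed that a selection of features can encode the prediction. Definition 4.1 uses the same channel to encode hidden features, through a random code in the spirit of Gel'fand and Pinsker (1980).

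**Boolean Function Analysis** The decomposition behind Lemma 3.3 is standard (O'Donnell, 2014, Chapter 8). Holding out blocks that miss a small selected set is related to the analysis of stable sample compression by Bousquet et al. (2020). Appendix C counts first satisfied terms under a random restriction, an idea used by Lovett et al. (2020) and Rossman (2020), and combines it with Shearer's inequality (Chung et al., 1986). For fair bits, the decision list compression theorem of Lovett et al. already implies a version of Theorem 5.1(a) with failure probability $\delta(2+L/k)^{O(k)}$. Our bound has the optimal threshold over product distributions and allows arbitrary finite marginals.

## 7. Discussion

**Choosing a Radius** For $x\sim\mu$ and large $k$, all confident explanations have stability rate near one when $r\ll n\log k/k$. At such radii, a high rate says little about the attribution method. For selections of a quarter of the features, the guaranteed radius is $\Theta(\log n)$.

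**Dependent Features** Theorem 3.2(c) weakens under strong dependence, and conditional resampling does not repair this. Suppose that with probability $0.99$ the input is a uniform binary vector with exactly $k$ ones and has class $0$. Otherwise it is the all-ones vector and has class $1$. Showing the $k$ ones gives posterior odds $\binom nk/99$ for class $1$, yet any further feature rules that class out.

**Limitations** Our constants are not optimized, and Theorem 3.2 is vacuous for a few hundred features. Checking $\delta$-confidence by sampling takes on the order of $1/\delta$ evaluations. The targets in Definition 4.1 take $\lceil k/\delta\rceil$ values, so we do not claim that the radius is optimal for fair bits alone.

## 8. Conclusion

When the input and the resampled features follow the same product distribution, all confident $k$-feature explanations of a typical input are soft-stable up to radius $\Omega(n\log k/k)$, for $k\le n/4$. A voting classifier shows that this order is the limit. In the same setting, confidence beyond one nat per selected feature certifies faithfulness, regardless of the dimension.

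## A. Analysis of Simultaneous Soft Stability

### A.1. Selection and Blocks

*Proof of Lemma 3.3.* Let $g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_Tg$, so that $E_\alpha g=\sum_{S\subseteq\alpha}g_S$. The function $g_S$ depends only on the coordinates in $S$. Averaging it over any $i\in S$ gives zero, because the terms for $T$ and $T\cup\{i\}$ cancel. Hence the $g_S$ are orthogonal, and $\sum_S\mathbb Eg_S^2=\mathbb Eg^2$. By Cauchy–Schwarz, every $|\alpha|\le k$ satisfies
$$(E_\alpha g(x))^2\le2^k\sum_{S\subseteq[n]}g_S(x)^2.$$
The right side does not depend on $\alpha$. Taking the maximum and then the expectation proves the claim. □

*Proof of Lemma 3.4.* Condition on $x_B$ throughout. Write $\psi=p_x(B)$ and $\psi_{j,i}=p_x(B\cup R_{j,i})$. The variables $Z_j=\max_i\rho(\psi,\psi_{j,i})$ lie in $[0,1]$. They are independent, because they depend on disjoint blocks.

For each $j$, the sequence $\psi_{j,i}$ is a martingale starting at $\psi$. Doob's $L^2$ inequality gives
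$$\mathbb EZ_j\le\tfrac12\,\mathbb E\max_i\|\psi_{j,i}-\psi\|_2^2\le2\,\mathbb E\|\psi_{j,r}-\psi\|_2^2.$$
The function $\psi_{j,r}-\psi$ is the orthogonal projection of $f-\psi$ onto the mean-zero functions of $x_{R_j}$. These spaces are mutually orthogonal, so
$$\sum_j\mathbb EZ_j\le2\,\mathbb E\|f-\psi\|_2^2\le2(1-\|\psi\|_2^2)\le4u(\psi).$$
The last step uses $\|\psi\|_2\ge1-u(\psi)$. If $\kappa u(\psi)\ge1$, then every $Z_j$ vanishes. Thus $\sum_j\mathbb EZ_j\le v$ in all cases.

Finally, $e^{\theta z}\le1+(e^\theta-1)z$ for $z\in[0,1]$, so
$$\prod_j\mathbb Ee^{\theta Z_j}\le\exp\big(v(e^\theta-1)\big).$$
Averaging over $x_B$ completes the proof. □

### A.2. Proof of Theorem 3.2

For $|\alpha|\le k$, draw a uniform sequence of $r$ distinct features outside $\alpha$, and let $S_i$ be its first $i$ features. Define
$$h(x,\alpha)=\mathbb E_S\max_{i\le r}\rho\big(p_x(\alpha),p_x(\alpha\cup S_i)\big),\qquad H(x)=\max_{|\alpha|\le k}h(x,\alpha).$$
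Let $N=\lfloor n/(2r)\rfloor\ge n/(4r)$. We first prove that for all $\theta\ge0$,
$$\mathbb E_\mu e^{\theta NH}\le6^k\exp\big(v(e^\theta-1)\big).\tag{1}$$

**Fixed Blocks** Fix $N$ blocks as in Lemma 3.4. Let $J$ be their union and $B=[n]\setminus J$. For $\alpha\subseteq B$ and $R\subseteq J$, independence gives
$$E_{\alpha\cup J}E_{B\cup R}f=E_{\alpha\cup R}f.$$
So $E_{\alpha\cup J}$ sends each probability vector appearing in $W_B$ to the corresponding vector in $W_\alpha$. The quantity $e^{\theta W_B/2}$ is a convex function of these vectors. Jensen's inequality therefore gives, at every $x$,
$$e^{\theta W_\alpha/2}\le E_{\alpha\cup J}\,e^{\theta W_B/2}.$$
Square this inequality and apply Lemma 3.3 to the coordinates in $B$, with $x_J$ held fixed. Averaging over $x_J$ and using Lemma 3.4 yields
$$\mathbb E_\mu\max_{\alpha\subseteq B,\,|\alpha|\le k}e^{\theta W_\alpha}\le2^k\,\mathbb E_\mu e^{\theta W_B}\le2^k\exp\big(v(e^\theta-1)\big).\tag{2}$$

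**Random Blocks** Now form the blocks by cutting a uniform sequence of $Nr\le n/2$ distinct features into $N$ parts. For $|\alpha|\le k\le n/4$,
$$\Pr[\alpha\subseteq B]=\prod_{i=0}^{|\alpha|-1}\frac{n-Nr-i}{n-i}\ge3^{-k}.$$
Given this event, each block is a uniform sequence of $r$ distinct features outside $\alpha$. Hence $Nh(x,\alpha)=\mathbb E[W_\alpha(x)\mid\alpha\subseteq B]$, where the expectation is over the blocks. By Jensen's inequality,
$$e^{\theta Nh(x,\alpha)}\le3^k\,\mathbb E\big[e^{\theta W_\alpha(x)}\mathbf 1_{\alpha\subseteq B}\big]\le3^k\,\mathbb E\max_{\alpha'\subseteq B,\,|\alpha'|\le k}e^{\theta W_{\alpha'}(x)}.$$
The last expression does not depend on $\alpha$. Maximizing over $\alpha$, averaging over $x$, and applying (2) proves (1).

**Tail and Expectation Bounds** For $t\ge k$, set $\theta_t=\log(1+t/v)$. At $\theta=\theta_t$, the right side of (1) is $6^ke^t\le e^{3t}$. Markov's inequality with $t=k$ shows that, with probability at least $1-e^{-k}$,
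$$H(x)\le\frac{4k}{N\theta_k}\le\frac{16rk}{n\theta_k}.\tag{3}$$
The entropy inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^\phi$, applied to $\phi=\theta_tNH$ with $t=k+D$, gives
$$\mathbb E_PH\le\frac{D+3t}{N\theta_t}\le\frac{16r(k+D)}{n\theta_{k+D}}.\tag{4}$$

**From Probabilities to Predictions** Suppose that $p$ predicts $y$ with gap $\gamma$ and that $q$ predicts $y'\ne y$. Then $(p_y-q_y)-(p_{y'}-q_{y'})\ge\gamma$, so $\|p-q\|_2/\sqrt2\ge\gamma/2$. Also, given $|\beta\setminus\alpha|=i$, a uniform $\beta\in\Delta_r(\alpha)$ has the law of $\alpha\cup S_i$. Hence $1-\tau_r$ is at most the probability that some prefix $S_i$ changes the prediction.

For (a) and (c), take $\kappa=1/(8\delta)$. A $\delta$-confident explanation has gap at least $1/2$, so a change of prediction forces $\rho\ge(1/4-1/8)^2=1/64$. Thus $I_r\le64H$. Moreover $v\le32\delta$, and concavity of the logarithm gives $\theta_t\ge\frac1{32}\log(t/\delta)$. Substituting into (3) and (4) proves both parts with $C=64\cdot16\cdot32$.

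For (b), take $\kappa=0$. Then $1-\tau_r\le4H/\gamma^2$ and $\theta_k\ge\frac14\log k$, so (3) gives the claim. □

## B. Analysis of the Voting Classifier

We use Hoeffding's inequality in the following form. A sum of at most $\ell$ independent fair bits exceeds its mean by $s\ell$ or more with probability at most $e^{-2s^2\ell}$, and the same bound holds below the mean.

**Lemma B.1** (Hitting a Target). *Let $1\le r\le n/2$. Let $T$ be a set of $d$ features outside $\alpha$, with $|\alpha|+d\le n/2$. A uniform $\beta\in\Delta_r(\alpha)$ misses $T$ with probability at most $e^{-rd/(2n)}$.*

*Proof.* Condition on $\beta$ missing the first $i<d$ features of $T$. Then $\beta\setminus\alpha$ is uniform among the subsets of size at most $r$ of an $M$-element set, where $r\le M\le n$. Since $\binom Ms\le\binom M{r-s}$ for $s\le r/2$, its mean size is at least $r/2$. By symmetry, it contains the next feature of $T$ with probability at least $r/(2n)$. So $\beta$ misses $T$ with probability at most $(1-r/(2n))^d$. □

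*Proof of Theorem 4.2.* For large $k_0$, we have $\log Q\le\log(2k)+k/1000\le\ell/400$. It follows that $d\ge1$ and
$$d\ge\frac{\ell}{800\log Q}=\Omega\Big(\frac k{\log(k/\delta)}\Big),\qquad Q^d\le e^{\ell/400},\qquad\frac dQ\le\frac\delta2.$$

**Choosing the Code** Draw all codewords independently and uniformly. Let $a$ be the number of supporters of the true word $w$. Let $\xi(x)$ be the probability that some word other than $w$ is elected when the features outside $\alpha(x)$ are resampled. Over the code and $x$, consider three bad events.

1. We have $a<0.45\ell$. This has probability at most $e^{-\ell/200}$.
2. The input $x$ elects some word. This has probability at most $Q^de^{-\ell/200}\le e^{-\ell/400}$.
3. We have $\xi(x)>\delta/2$. Given $w$, the resampled voter string depends on the code only through $\sigma(w)$. It is therefore independent of $\sigma(w')$ for each $w'\ne w$, and the number of supporters of $w'$ is $\mathrm{Bin}(\ell,1/2)$. So $\mathbb E\xi\le e^{-\ell/400}$, and this event has probability at most $2e^{-\ell/400}/\delta$.

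Since $\delta\ge e^{-k/1000}$, these probabilities sum to at most $e^{-ck}$ for a suitable $c$. Fix a code for which the union of the bad events has probability at most $e^{-ck}$ over $x$. Then fix an input outside that union.

**Confidence and Faithfulness** The explanation $\alpha(x)$ contains no target. The resampled targets agree with $w$ somewhere with probability at most $d/Q$. An alarm therefore has probability at most $d/Q+\xi(x)\le\delta$, so $\alpha(x)$ is $\delta$-confident for class $b$. The full input elects no word and also has class $b$.

**Instability** Draw $\beta\sim\Delta_r(\alpha(x))$, and let $s$ be the number of voters it adds. Condition on the other features it adds. Then $s$ is a $\mathrm{Bin}(\ell-a,1/2)$ variable conditioned on an upper bound, and such conditioning can only decrease its upper tail. Hence, with conditional probability at least $1-e^{-\ell/1000}$,
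$$s\le(\ell-a)/2+0.03\ell.\tag{5}$$
Under $\beta$, the number of supporters of $w$ is $a+\mathrm{Bin}(\ell-a-s,1/2)$. If (5) holds, its mean is at least
$$\ell/4+3a/4-0.015\ell\ge0.5725\ell.$$
So $w$ is elected with probability at least $1-e^{-\ell/1000}>1/2$. If $\beta$ also contains a target, electing $w$ raises the alarm, and $\beta$ predicts $1-b$.

Lemma B.1 applies because $|\alpha(x)|+d\le2k\le n/2$. We conclude that
$$1-\tau_r(x,\alpha(x))\ge(1-e^{-\ell/1000})(1-e^{-rd/(2n)}).$$
Decreasing $c$ if necessary proves the theorem. □

*Proof of Corollary 4.3.* The upper bound follows from Theorem 3.2(c) and $I_r\le1$. If $D\le k$, the lower bound follows from Theorem 4.2 with $P=\mu$.

Suppose that $D>k$. Set $Q=\lceil D/\delta\rceil$ and $d=\min\{\lfloor n/2\rfloor,\lfloor D/\log Q\rfloor\}$. For large $k_0$ we have $\log Q\le D$, so $d\ge1$. Let $\mu$ be uniform on $[Q]^n$. Let $f$ output class $1$ exactly when one of the first $d$ features equals $1$, and class $0$ otherwise. Let $P$ be $\mu$ conditioned on all of these features being equal to $1$, so that $\mathrm{KL}(P\|\mu)=d\log Q\le D$.

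The empty explanation is $\delta$-confident for class $0$, because $d/Q\le\delta$. Under $P$, adding any of the first $d$ features changes its prediction. Lemma B.1 gives $I_r\ge1-e^{-rd/(2n)}$, which has the required order. □

## C. Analysis of High-Confidence Explanations

### C.1. Unions of Terms

We first recall a form of Shearer's inequality and include its proof.

**Lemma C.1** (Random Projections). *Let $F$ be a set of measure $q$ in a finite product space. Let $K$ contain each coordinate independently with probability $s\in(0,1]$. Then the projection of $F$ onto the coordinates in $K$ has expected measure at least $q^s$.*

*Proof.* Assume $q>0$, and let $\nu$ be the product measure $\mu$ conditioned on $F$. Put
$$c_i=\mathbb E_\nu\,\mathrm{KL}\big(\nu(z_i\mid z_1,\dots,z_{i-1})\,\big\|\,\mu_i\big).$$
The chain rule gives $\sum_ic_i=\log(1/q)$. By convexity of KL divergence, dropping some of the conditioning variables can only decrease each term. So the marginals on $K$ satisfy $\mathrm{KL}(\nu_K\|\mu_K)\le\sum_{i\in K}c_i$.

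The measure $\nu_K$ is supported on the projection of $F$. That projection therefore has measure at least $e^{-\mathrm{KL}(\nu_K\|\mu_K)}$. By Jensen's inequality, its expected measure is at least $e^{-s\sum_ic_i}=q^s$. □

A *term of width at most $k$* is a nonempty set $T=\{z\in\Omega:z_A=a\}$, together with its coordinate set $A$, where $|A|\le k$.

**Lemma C.2** (Union of Confident Terms). *Let $g:\Omega\to[0,1]$. Let $U$ be a union of terms of width at most $k$, each satisfying $\mathbb E_\mu[g\mid T]\le\delta$. Then for every $s\in(0,1]$,*
$$\mathbb E_\mu[g\mathbf 1_U]\le\delta^{1-s}s^{-k}.$$

*Proof.* Order the terms. Let $F_T$ be the set of points of $T$ that lie in no earlier term, and let $q_T=\mu(F_T)/\mu(T)$. Draw $z\sim\mu$ and, independently, a set $K$ as in Lemma C.1. Call $T$ *visible* if its coordinate set $A$ lies in $K$ and $z_K$ extends to a point of $F_T$.

At most one term is visible. Indeed, if $T$ is visible, then every extension of $z_K$ lies in $T$, so no extension lies in $F_{T'}$ for a later term $T'$.

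The event that $A\subseteq K$ and $z\in T$ has probability $s^{|A|}\mu(T)$. Given this event, Lemma C.1 applied to the coordinates outside $A$ shows that $T$ is visible with probability at least $q_T^s$. Therefore
$$\sum_T\mu(T)\,q_T^s\le s^{-k}.$$
Since the sets $F_T$ partition $U$,
$$\mathbb E[g\mathbf 1_U]\le\sum_T\mu(T)\min\{\delta,q_T\}\le\delta^{1-s}\sum_T\mu(T)\,q_T^s\le\delta^{1-s}s^{-k}.\qquad\square$$

For $L=\log(1/\delta)\ge k$, this bound is minimized at $s=k/L$, where it equals $\eta$.

### C.2. The Certificate and Its Sharpness

*Proof of Theorem 5.1.* Let $Y(x)$ be the set of classes predicted by $\delta$-confident explanations of size at most $k$ at $x$. Define
$$G(x)=\max_{y\in Y(x)}\big(1-f_y(x)\big),$$
with $G(x)=0$ if $Y(x)$ is empty. We claim that $\mathbb EG\le4\eta$.

For a set $Z$ of classes, let $g_Z=\sum_{y\notin Z}f_y$ and $U_Z=\{x:Y(x)\cap Z\ne\emptyset\}$. The set $U_Z$ is a union of terms of width at most $k$ on which $g_Z$ has mean at most $\delta$. Lemma C.2 gives $\mathbb E[g_Z\mathbf 1_{U_Z}]\le\eta$. Now choose $Z$ uniformly at random. If $y$ attains the maximum in $G(x)$, then
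$$\mathbb E_Z\big[g_Z(x)\mathbf 1_{U_Z}(x)\big]\ge\sum_{y'\ne y}\Pr[y\in Z,\ y'\notin Z]\,f_{y'}(x)=G(x)/4.$$
Averaging over $x$ proves the claim.

For (a), an unfaithful confident explanation predicting $y$ forces $f_y(x)\le1/2$, and hence $G(x)\ge1/2$. Markov's inequality bounds the probability of this event by $8\eta$.

For (b), suppose that a confident $\alpha$ predicts $y$ and that some $\beta\in\Delta_r(\alpha)$ predicts another class. Every $x'$ that agrees with $x$ on $\beta$ also agrees with it on $\alpha$, so $y\in Y(x')$. Therefore
$$E_\beta G(x)\ge1-p_x(\beta)_y\ge1/2.$$
Since $|\beta|\le k+r$, Lemma 3.3 and Markov's inequality bound the probability that such a $\beta$ exists by
$$4\cdot2^{k+r}\,\mathbb EG^2\le2^{k+r+4}\eta.$$
Finally, comparing the optimal $s$ with $s=1/4$ gives $\eta\le4^ke^{-3L/4}$. If $L\ge4k+r$, then
$$2^{k+r}\eta\le(8e^{-3})^k(2e^{-3/4})^r\le2^{-k}.\qquad\square$$

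*Proof of Proposition 5.2.* For (a), choose $\zeta\in(0,1)$ with $\zeta+2\zeta\log(1/\zeta)\le\varepsilon$. Take $n=k^2$ independent bits with mean $\pi=(1+\zeta)/k$. The classifier outputs class $1$ exactly when there are more than $(1+2\zeta)k$ ones.

With probability tending to one, the number of ones lies between $k$ and $(1+2\zeta)k$. The input then has class $0$. Let $\alpha$ consist of $k$ of its ones, and let $V\sim\mathrm{Bin}(n-k,\pi)$. For large $k$ we have $\mathbb EV\ge k$, so the probability of class $0$ under $\alpha$ is
$$\Pr[V\le2\zeta k]\le\zeta^{-2\zeta k}\,\mathbb E\zeta^V\le\zeta^{-2\zeta k}e^{-(1-\zeta)k}\le e^{-(1-\varepsilon)k}.$$
Thus $\alpha$ is confident for class $1$ and is unfaithful.

Part (b) follows from Theorem 4.2 with $n=4k$, $r=1$, and $\delta=e^{-k/1000}$.

For (c), take $3r$ fair bits, and output class $1$ exactly when at least $1.9r$ of them are ones. Hoeffding's inequality bounds the probability of class $1$ by $e^{-r/10}$. With probability tending to one, the input has at least $r$ ones. Showing $r$ of them makes the total $r+\mathrm{Bin}(2r,1/2)$, which is at least $2r$ with probability greater than $1/2$. This changes the prediction of the empty explanation. □
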